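# The Price of Independent Nodes: Optimal Error Rates for Transmission Coefficients from Stochastic Roadmaps

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Roadmap Simulation (SRS) evaluates a molecule's energy at $N$ independently sampled conformations and extracts kinetic information from a graph built on them. For bounded energies, it estimates Boltzmann probabilities to accuracy $\epsilon$ with $O(\epsilon^{-2})$ nodes in any dimension. We show that no such guarantee is possible for transmission coefficients, and we determine the best one that is. Consider the small-step limit of Monte Carlo dynamics on a torus of fixed dimension $d\ge2$, with smooth folded and unfolded states and an energy in a Hölder ball of order $s>0$. Allow any way of drawing the nodes independently and any way of processing their energies. We prove that the smallest worst-case error for the transmission coefficient of a given conformation is of order $N^{-\kappa}$, where

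$$\kappa=\min\Big\{\frac12+\frac sd,\ \ \frac{2s}{d}+\frac{2s}{d+4(s-1)_+}\Big\}.$$

For Lipschitz energies and $d\ge6$, this means $\Theta(\epsilon^{-d/4})$ nodes. Sampling from the Boltzmann distribution does not escape the lower bound.

## 1. Introduction

The transmission coefficient, or committor, of a protein conformation is the probability that the protein folds before it unfolds. Estimating it by Monte Carlo simulation takes many runs. Apaydin, Brutlag, Guestrin, Hsu, and Latombe [ABG+02] proposed SRS as a replacement. SRS samples conformations independently, joins neighbors by edges with Metropolis probabilities, and solves one linear system on the resulting roadmap.

They proved that the stationary distribution of the roadmap approaches the Boltzmann distribution. Their bound on the number of nodes is quadratic in the inverse accuracy and needs no smoothness of the energy. For transmission coefficients they gave experiments with two and six degrees of freedom. They expected roadmap paths to approach Monte Carlo paths with infinitesimal steps, and they suggested favoring low-energy regions to cope with higher dimensions.

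In this paper, we ask how far their theorem can be extended to kinetics if the sampling distribution, the edges, and the weights may all be redesigned. We keep only the independence of the nodes. That alone turns out to be an obstacle. A Boltzmann probability is a ratio of integrals, to which conformations contribute one at a time. A transmission coefficient also depends on how the energies of nearby conformations are correlated, and independent nodes rarely fall close enough together to reveal this.

Later point-cloud methods for the committor include [LL18] and the target measure diffusion map, whose error is analyzed in [SEC23]. That work concerns particular schemes. For integration, the optimal randomized error is $N^{-1/2-s/d}$ [Bak59], and Krieg, Novak, and Sonnleitner [KNS22] showed that independent uniform points attain it for integer $s$. Heinrich [Hei06] treated elliptic equations with known coefficients and a sampled right-hand side, which is again a linear problem. The closest nonlinear result we know is that of Chaubet and Divol [CD25]. For $s\ge2$, they found the rate $N^{-4s/(4s+d)}+N^{-1/2}$ for eigenvalues of a weighted Laplacian when one observes samples from the weight but not its values. We know of no earlier sharp rate for committors computed from exact energies at independent nodes.

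We borrow several ideas. The dependence of effective conductivity on two-point correlations is classical [Bro55]. Random-sign lower bounds and third-order corrections of a pilot estimate come from functional estimation [BM95, RLTV08, CD25]. Squared differences of close pairs are used to estimate the noise variance in regression [RLTV08, SGWH20], where the case $s>1$ is also delicate [AL26, DMRW26].

Our contributions are a lower bound for all methods with independent nodes (Section 4) and an estimator that matches it up to a constant factor, for every $s>0$ and $d\ge2$ (Section 5). Sections 2 and 3 give the model and the analytic tools. Section 6 compares the resulting costs with Monte Carlo simulation, and Section 7 lists open questions.

## 2. Roadmap methods

### 2.1 Conformation space

We describe a conformation by $d\ge2$ angles, so the conformation space is $\mathcal C=(\mathbb R/\mathbb Z)^d$. The folded state $\mathcal F$ and the unfolded state $\mathcal U$ are disjoint, and each is the closure of a nonempty open set with smooth boundary. We assume that $\Omega=\mathcal C\setminus(\mathcal F\cup\mathcal U)$ is connected, and we fix a query conformation $q\in\Omega$.

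Energies are measured in units of $k_BT$ and belong to

$$\mathcal E=\{E:\ \|E\|_{C^s(\mathcal C)}\le L\}.$$

Here $C^s$ means $C^{k,\alpha}$ with $s=k+\alpha$ and $0<\alpha\le1$, so $s=1$ is the Lipschitz case. Constants, including those implied by $\lesssim$ and $\asymp$, may depend on $d,s,L,\mathcal F,\mathcal U$, and $q$.

### 2.2 Transmission coefficients

As its step size tends to zero, Metropolis Monte Carlo on a smooth landscape approaches overdamped Langevin dynamics [GM91]. The transmission coefficient $\tau$ of this limit solves

$$\operatorname{div}(e^{-E}\nabla\tau)=0\ \text{ in }\Omega,\qquad \tau=1\text{ on }\partial\mathcal F,\qquad \tau=0\text{ on }\partial\mathcal U.\tag{1}$$

We define $\tau$ for every $E\in\mathcal E$ as the weak solution of (1).

### 2.3 Independent nodes

A *roadmap method* draws independent nodes $X_1,\dots,X_N\in\mathcal C$, observes the exact energies $E(X_i)$, and returns an estimate $\hat\tau$ of $\tau(q)$. Each node may have its own distribution, which may depend on everything except $E$. The estimate may be any measurable, possibly randomized, function of the data.

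SRS, with $q$ added as a node, is a roadmap method. So are its variants with other neighborhoods or weights, and so are methods using grids or stratified samples. We count energy evaluations only.

## 3. Perturbation analysis

We index solutions by the Boltzmann factor $a=e^{-E}$, so $\tau_1$ belongs to the flat landscape. For a Boltzmann factor $b$ and a vector field $V\in L^2(\Omega)$, put $\Pi_bV=\nabla\phi$, where $\phi\in H^1_0(\Omega)$ satisfies

$$\int b\nabla\phi\cdot\nabla\psi=\int V\cdot\nabla\psi\qquad\text{for all }\psi\in H_0^1(\Omega).$$

The operator $\Pi_b$ is symmetric and bounded on $L^2(\Omega)$.

Let $w$ be a smooth probability density supported in $\Omega$, and put $J(a)=\int\tau_aw$. Let $z_b\in H_0^1(\Omega)$ solve $-\operatorname{div}(b\nabla z_b)=w$. For $a=b+h$, the weak form of (1) gives

$$\nabla\tau_a=\nabla\tau_b-\Pi_b(h\nabla\tau_a),\qquad J(a)-J(b)=-\int h\,\nabla\tau_a\cdot\nabla z_b.\tag{2}$$

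Substituting the first identity into the second three times, we obtain

$$J(a)-J(b)=-I_1+I_2-I_3+\int h\nabla z_b\cdot(\Pi_bh)^3\nabla\tau_a,\tag{3}$$

where

$$I_1=\int h\nabla\tau_b\cdot\nabla z_b,\qquad I_2=\int \Pi_b(h\nabla\tau_b)\cdot h\nabla z_b,\qquad I_3=\int h\,\Pi_b(h\nabla\tau_b)\cdot\Pi_b(h\nabla z_b).$$

We also need one standard regularity estimate. For $x\in\overline\Omega$ and $r$ below a small constant, let $[V]_{x,r}$ be the norm of $\xi\mapsto V(x+r\xi)$ on $\{|\xi|<1,\ x+r\xi\in\Omega\}$. We take this norm in $C^s$ if $s$ is not an integer, and in the Sobolev space $W^{s,2d}$ if it is. The rescaled domains are uniformly Lipschitz. Hence, up to constants, this norm dominates a Hölder norm, is submultiplicative, and is nondecreasing in $r$.

The interior and boundary Schauder and $L^p$ estimates [ADN59; GT01, Chapters 6, 8, 9] state that, uniformly over $-\log b\in\mathcal E$,

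$$[\Pi_bV]_{x,r}\lesssim[V]_{x,2r}+r^{-d/2}\|\Pi_bV\|_{L^2(\Omega\cap B(x,2r))}.\tag{4}$$

Since $\nabla\tau_b=\nabla\tau_1-\Pi_b(b\nabla\tau_1)$, it follows that $[\nabla\tau_b]_{x,r}\lesssim1$.

## 4. Formal limit on roadmap accuracy

### 4.1 Lower bound

With $(s-1)_+=\max\{s-1,0\}$, put

$$\kappa_1=\frac12+\frac sd,\qquad \kappa_2=\frac{2s}d+\frac{2s}{d+4(s-1)_+},\qquad\kappa=\min\{\kappa_1,\kappa_2\}.$$

**THEOREM 1.** *In the setting of Section 2, there is $c>0$ with the following property. For every $N$ and every roadmap method with $N$ nodes, there is an infinitely differentiable $E\in\mathcal E$ for which*

$$|\hat\tau-\tau(q)|\ge cN^{-\kappa}$$

*with probability at least $1/3$. Furthermore:*

*(a) The bound holds with probability at least $1/4$ if the nodes are drawn independently from a distribution proportional to $\psi(x,E(x))\mu_0(dx)$. Here $\mu_0$ is any probability measure, and $\psi$ is a given function lying between two positive constants, on which $c$ may depend.*

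*(b) If each node also reveals all derivatives of $E$, the bound holds with exponent $\min\{\kappa_1,4s/d\}$.*

PROOF. Given in Appendix A. ∎

Part (a) covers exact Boltzmann sampling, and part (b) covers forces and Hessians. Note also that $\kappa\le4s/d$, which tends to zero with $s$. So if the energy is only known to be bounded, as in [ABG+02, Theorem 1], no number of nodes polynomial in $1/\epsilon$ guarantees accuracy $\epsilon$, even for $d=2$.

### 4.2 Hard landscapes

We now describe the construction informally. Tile a small cube with blocks of side $\delta$, and place two bumps of height about $\delta^s$ in each block. In one ensemble the two bumps share a random sign. In the other they have opposite random signs. Through the term $I_2$, the two ensembles have transmission coefficients that differ by about $\delta^{2s}$.

One node in a block cannot tell the ensembles apart. Write $\delta=uN^{-1/d}$. Then about $Nu^d$ blocks receive two nodes, and taking $u\asymp N^{-1/d}$ gives the exponent $4s/d$.

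For $s>1$, even a pair of nodes reveals little. We add a smooth random background that varies on the scale $N^{-1/d}$. Across one block, it changes by $u^{1-s}$ times the height of a bump. A pair then carries information of order $u^{4(s-1)}$, so the ensembles stay hidden until $Nu^{d+4(s-1)}\asymp1$. This gives $\kappa_2$.

## 5. Computing transmission coefficients at the optimal rate

### 5.1 Choice of nodes

Let $n$ be a small constant multiple of $N$. For a small constant $c_0$, define

$$\omega(x)=\Big(n^{-2}+\sum_{k=1}^d\sin^2\pi(x_k-q_k)\Big)^{1/2}\asymp|x-q|+\frac1n,\qquad \rho(x)=c_0\,n^{-1/d}\omega(x)^{1-1/d}.$$

Let $\mu$ be the probability measure on $\Omega$ whose density $p$ is proportional to $\omega^{1-d}$. Then $\rho$ is comparable to the local spacing of $n$ samples from $\mu$.

We use four groups of nodes. The first is a fixed net meeting every ball $B(x,c_1\rho(x))$, where $c_1$ is another small constant. It needs $O(\int\rho^{-d})=O(n)$ points. The other three groups, $X_i,Y_i,Z_i$ for $1\le i\le n$, are independent samples from $\mu$.

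### 5.2 Pilot landscape and corrections

Among the members of $\mathcal E$ that agree with $E$ on the net, let $\bar E$ be the one of least $L^2$ norm. Put $b=e^{-\bar E}$ and $h=e^{-E}-b$. Take $w(x)=n^dw_0(n(x-q))$, where $w_0$ is a fixed smooth probability density supported in the unit ball. Write

$$\Pi=\Pi_b,\qquad f=\nabla\tau_b,\qquad g=\nabla z_b/p.$$

For $0<u\le1$, partition $\Omega$ into cells such that the cell containing $x$ lies in $B(x,\frac23u\rho(x))$ and contains a ball of radius $\gtrsim u\rho(x)$. A maximal disjoint family of balls $B(x,u\rho(x)/10)$ centered in $\Omega$ yields such a partition. Let $P_u$ be the orthogonal projection in $L^2(\mu)$ onto fields that are polynomial of degree less than $s$ on each cell.

Put $\Pi_u=P_u\Pi P_u$, and let $K_u(y,x)$ be its matrix kernel with respect to $\mu$. A star denotes the adjoint in $L^2(\mu)$. All these objects are determined by $b$, and $h$ is known at the nodes.

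Set $\sigma=\min\{s,1\}$ if $s<d/4$, and $\sigma=0$ otherwise. Choose

$$u=n^{-1/(d+4s-4\sigma)},\qquad u'=\sqrt u.$$

We estimate the terms of (3) so that the kernels, which are large near the diagonal, multiply only differences of $h$:

$$\hat I_1=\frac1n\sum_j(h\,f\cdot g)(Y_j),\qquad \hat I_2=\frac1{n^2}\sum_{i,j}\Psi(Y_j,X_i),\qquad \hat I_3=\frac1n\sum_j(h\,\hat F\cdot\hat G)(Y_j).$$

Here

$$2\Psi(y,x)=(h^2g\cdot\Pi_uf)(y)+(h^2f\cdot\Pi_u^*g)(x)-g(y)\cdot K_u(y,x)f(x)\,\big(h(y)-h(x)\big)^2,$$

$$\hat F(y)=h(y)\,\Pi_{u'}f(y)+\frac1n\sum_iK_{u'}(y,X_i)f(X_i)\big(h(X_i)-h(y)\big).$$

The field $\hat G$ is defined like $\hat F$, using $g$, the nodes $Z_i$, and the operator $\Pi_{u'}^*$ with its kernel.

**THEOREM 2.** *In the setting of Section 2, for all sufficiently large $N$, the estimate $\hat\tau=\tau_b(q)-\hat I_1+\hat I_2-\hat I_3$ is a roadmap method with at most $N$ nodes, and*

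$$\sup_{E\in\mathcal E}\big(\mathbb E|\hat\tau-\tau(q)|^2\big)^{1/2}\le CN^{-\kappa}.$$

PROOF. Given in Appendix B. ∎

## 6. Results

By Theorems 1 and 2, the best roadmap method needs $\Theta(\epsilon^{-1/\kappa})$ nodes for accuracy $\epsilon$. Table 1 lists some exponents. For Boltzmann probabilities the exponent never exceeds 2.

*Table 1: The exponent $1/\kappa$.*

| | $d=2$ | $d=6$ | $d=20$ | $d=100$ |
|---|---|---|---|---|
| $s=1$ | 1 | 1.5 | 5 | 25 |
| $s=2$ | 0.67 | 1.2 | 2.73 | 12.7 |
| $s=3$ | 0.5 | 1 | 1.94 | 8.65 |

Transmission coefficients are strictly harder than integrals exactly when $\kappa_2<\kappa_1$. This means $d>6s$ if $s\le1$, and $d>s+2+\sqrt{9s^2-4s+4}$ if $s\ge1$. For Lipschitz or smoother energies, the gap is thus absent in both dimensions tested in [ABG+02]. A description of their 56-residue protein by backbone angles would have $d\approx110$.

We can also compare with Monte Carlo simulation by a standard calculation. Let $s\ge3$, and propose steps uniformly in a ball of small radius $\ell$. By Taylor expansion, one Metropolis step changes a $C^3$ function $\phi$ in expectation by

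$$\frac{\ell^2}{2(d+2)}(\Delta\phi-\nabla E\cdot\nabla\phi)+O(\ell^3).$$

Let $T$ solve $\Delta T-\nabla E\cdot\nabla T=-1$ in $\Omega$ with zero boundary values. By Schauder theory, $T$ and $\tau$ extend to $\mathcal C$ with uniformly bounded $C^3$ norms. Optional stopping applied to $T$ shows that a run takes $O(\ell^{-2})$ steps on average. Applied to $\tau$, it shows that the run folds first with probability $\tau(q)+O(\ell)$.

Taking $\ell\asymp\epsilon$ and averaging $O(\epsilon^{-2})$ runs costs $O(\epsilon^{-4})$ expected energy evaluations, in every fixed dimension. For $s=3$ we have $1/\kappa>4$ once $d\ge45$. In that range, plain Monte Carlo simulation has a smaller worst-case cost for one conformation than every roadmap method as $\epsilon\to0$.

## 7. Discussion

We have determined the best accuracy that independent nodes allow for a transmission coefficient. On these classes of landscapes, no change of edges, weights, or fixed sampling distributions improves the exponent. Our lower bound does not cover nodes placed in response to one another, as in clusters or trajectories.

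The results are worst-case and asymptotic, and we have not tracked how the constants depend on $d$ or $L$. They concern the small-step limit, and say nothing about Monte Carlo dynamics with a fixed step. The estimator of Theorem 2 uses few energy evaluations, but it solves elliptic equations for the pilot landscape and is not meant to be fast.

Two questions remain open. Can a Markov chain on the nodes themselves attain the exponent $\kappa$? And for $s>1$, how much of the gap between $\kappa_2$ and $4s/d$ can be closed by observing forces?

## Appendix

## A. Proof of Theorem 1

Extra nodes can be ignored, so it suffices to treat large $N$. Fix a density $w$ that is radial about $q$ and supported in a closed ball inside $\Omega$. Our landscapes will vanish outside a cube $D\subset\Omega$ disjoint from that ball. Then $\tau$ is harmonic on the ball, and $J=\tau(q)$ by the mean value property.

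By Hopf's lemma, $\nabla\tau_1$ and $\nabla z_1$ are nonzero and normal on $\partial\Omega$. We can therefore center $D$ at a point $x_0$ near $\partial\Omega$ where $f_0=\nabla\tau_1(x_0)$ and $g_0=\nabla z_1(x_0)$ satisfy $f_0\cdot g_0\ne0$.

Fix a unit vector $e\perp f_0$ and a smooth radial bump $\varphi\ge0$, not identically zero, supported in $B(0,1/8)$. For a cube $S\subset D$ with center $x_S$ and side $\delta$, put

$$\varphi_S^\pm(x)=\varphi\big((x-x_S)/\delta\mp e/4\big).$$

The two supports lie within $3\delta/8$ of $x_S$ and are at least $\delta/4$ apart. The first lemma measures how $J$, as a function of $E$, responds to bumps.

**LEMMA 3.** *If $D$ is small enough, the following hold for all $E\in\mathcal E$ with $\|E\|_\infty$ small and all small $\delta$.*

*(i) The derivative of $J$ in a direction $\phi\ge0$ supported in $D$ has magnitude $\asymp\int\phi$.*

*(ii) The mixed second derivative of $J$ in the directions $\varphi_S^+,\varphi_S^-$ has magnitude $\gtrsim\delta^d$.*

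*Both derivatives have the sign of $f_0\cdot g_0$.*

PROOF. The energy estimate gives $\|\Pi_a-\Pi_1\|\lesssim\|E\|_\infty$. So as $\|E\|_\infty\to0$, the fields $\nabla\tau_a$ and $\nabla z_a=\Pi_a\nabla z_1$ converge in $L^2$ to $\nabla\tau_1$ and $\nabla z_1$. By (4) they are bounded in a Hölder norm, so they converge uniformly. By (3), the first derivative is $\int a\phi\,\nabla\tau_a\cdot\nabla z_a$. This proves (i).

The two bumps have disjoint supports, so by (3) the mixed derivative is

$$\sum_\pm\int\Pi_a(a\varphi_S^\pm\nabla\tau_a)\cdot a\varphi_S^\mp\nabla z_a.$$

Replace $a,\Pi_a,\nabla\tau_a,\nabla z_a$ by $1,\Pi_1,f_0,g_0$. Since $\|\varphi_S^\pm\|_{L^2}^2\asymp\delta^d$, this changes the sum by an arbitrarily small multiple of $\delta^d$.

Off the diagonal, $\Pi_1$ has kernel $\nabla_x\nabla_yG(x,y)$, where $G$ is the Dirichlet Green function of the Laplacian. Near $x_0$, this kernel is a bounded function plus

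$$\frac{1}{|\mathbb S^{d-1}|\,|x-y|^{d}}\Big(\mathrm{Id}-d\,\frac{(x-y)(x-y)^T}{|x-y|^2}\Big).$$

The bounded part contributes $O(\delta^{2d})$. The displayed part is harmonic in each variable, so it may be evaluated at the centers of the two radial bumps. Since $e\perp f_0$, it contributes $2^{d+1}|\mathbb S^{d-1}|^{-1}(\int\varphi)^2(f_0\cdot g_0)\,\delta^d$. ∎

Let $H$ denote the Hellinger distance, the $L^2$ distance between square roots of densities. It bounds total variation and does not increase when the data are processed. Its square is subadditive over independent components. The next lemma shows that a shift with a random sign is visible only at second order.

**LEMMA 4.** *Let $A=(A_\alpha)$ have independent coordinates with density $\lambda^4$, where $\lambda\ge0$ is a fixed smooth function supported in $[-1,1]$. Let $\zeta$ be an independent fair sign. For every finitely supported vector $v$,*

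$$H(A+\zeta v,\,A)\lesssim\|v\|_1^2.$$

PROOF. Let $\pi$ be the joint density of the coordinates in the support of $v$, and let $\pi_\pm=\pi(\cdot\pm v)$. For $x,y\ge0$,

$$0\le\sqrt{(x^2+y^2)/2}-(x+y)/2\le(\sqrt x-\sqrt y)^2/2.$$

Applying this to $\pi_\pm^{1/2}$ and then using Taylor's formula, we get

$$H\le\Big\|\tfrac12\big(\pi_+^{1/2}+\pi_-^{1/2}\big)-\pi^{1/2}\Big\|_2+\tfrac12\big\|\pi_+^{1/4}-\pi_-^{1/4}\big\|_4^2\le\tfrac12\|\partial_v^2\pi^{1/2}\|_2+2\|\partial_v\pi^{1/4}\|_4^2.$$

Since $\|\lambda^2\|_2=\|\lambda\|_4=1$, the norms $\|\partial_\alpha\partial_\beta\pi^{1/2}\|_2$ and $\|\partial_\alpha\pi^{1/4}\|_4$ are bounded independently of the number of coordinates. The triangle inequality finishes the proof. ∎

We will construct two ensembles of landscapes in $\mathcal E$ such that, for some $\Delta\gtrsim N^{-\kappa}$:

1. the two means of $J$ differ by at least $\Delta$;
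2. in each ensemble, $J$ has standard deviation at most $\Delta/20$;
3. the two distributions of the data satisfy $H\le1/5$.

This suffices. By property 3, the test that picks the mean nearer to $\hat\tau$ fails with probability at least $2/5$ in one of the ensembles. By Chebyshev's inequality, $|\hat\tau-J|\ge\Delta/4$ then has probability at least $2/5-1/25>1/3$ in that ensemble. The same holds for some member of it.

In both constructions, $D$ is split into $M$ equal half-open cubes of side $r$, called cells. The cells carry independent landscapes of height $O(r^s)$. By (2), changing one cell changes $J$ by $O(r^{s+d})$. The Efron–Stein inequality therefore gives

$$\operatorname{sd}(J)\lesssim r^sM^{-1/2}.\tag{5}$$

Below, $\theta>0$ is a constant small enough that the landscapes lie in $\mathcal E$ for all values of the coefficients in $[-1,1]$.

**The case $\kappa_1\le\kappa_2$.** We follow Bakhvalov. Take $KN\le M\le2^dKN$. In the cell with center $x_Q$, put $E=\theta r^s\zeta_Q\varphi((x-x_Q)/r)$. The signs $\zeta_Q$ are independent, with mean $N^{-1/2}/10$ in one ensemble and $-N^{-1/2}/10$ in the other.

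The nodes see at most $N$ signs, so $H^2\le1/50$. Switching one cell at a time and using Lemma 3(i), the means of $J$ differ by $\gtrsim r^sN^{-1/2}$, uniformly in $K$. By (5), property 2 holds for a large constant $K$.

**The case $\kappa_2<\kappa_1$.** Here $s<d/4$, because $s\ge d/4$ implies

$$\frac{2s}d+\frac{2s}{d+4s}\ge\kappa_1.\tag{6}$$

Put $t=(s-1)_+$. Then $4t<d$, and $d>4$ whenever $t>0$.

*Construction.* Take $N\le M\le2^dN$. Let $m$ be the sum of the distributions of the nodes, a measure of mass $N$. At least half of the cells have $m(Q)\le2$, and we use only these.

The *core* of a cell is the concentric cube of half the side. Split each core into blocks of side $\delta=ur$, where $1/(2u)$ is an integer to be chosen. Call a block $S\subset Q$ *good* if

$$m(S)\le C_1u^d\qquad\text{and, when }t>0,\qquad\int_{Q\setminus S}\frac{r^4}{|y-x_S|^4}\,m(dy)\le C_1.\tag{7}$$

For $d>4$ and every $y\in Q$, we have $\sum_{S\not\ni y}u^dr^4|y-x_S|^{-4}\lesssim1$. By Markov's inequality, at least half of the blocks in each used cell are good if $C_1$ is a large constant.

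Let $\chi$ be a smooth function, compactly supported in $(-\frac12,\frac12)^d$ and equal to 1 on $[-\frac14,\frac14]^d$. In a used cell, write $\xi=(x-x_Q)/r$ and define the two ensembles by

$$E_\pm(x)=\theta r^s\chi(\xi)\sum_{\alpha\in\mathbb N_0^d}A_\alpha\xi^\alpha+\theta\delta^s\sum_{S\text{ good}}\zeta_S\big(\varphi_S^+(x)\pm\varphi_S^-(x)\big).$$

Each cell has its own independent copy of the vector $A$ of Lemma 4, and the $\zeta_S$ are independent fair signs. Since $|\xi_k|\le1/2$, each derivative of the power series is uniformly bounded.

*Separation.* Switch the good blocks from the minus rule to the plus rule one at a time. Let $j(y_1,y_2)$ be the value of $J$ when the bumps of the current block have coefficients $y_1,y_2$ and everything else is fixed. The switch changes the conditional mean of $J$ by

$$\tfrac12\big(j(1,1)+j(-1,-1)-j(1,-1)-j(-1,1)\big)=\tfrac12\int_{[-1,1]^2}\partial_1\partial_2j.$$

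By Lemma 3(ii), these changes all have the same sign and have magnitude $\gtrsim\delta^{2s+d}$. There are $\gtrsim\delta^{-d}$ good blocks, so the means differ by $\gtrsim\delta^{2s}$.

*Indistinguishability.* Condition on the positions of the nodes. The observations in different cells are then independent. Let $H_Q$ be the distance between their two distributions in the cell $Q$.

Call $Q$ *crowded* if one good block holds at least three nodes, or two good blocks hold at least two nodes each. By independence and (7), this has probability

$$\lesssim u^{-d}u^{3d}+(u^{-d}u^{2d})^2\lesssim u^{2d}.$$

In a crowded cell we use $H_Q^2\le2$.

Suppose that $Q$ is not crowded. A block in which at most one bump is hit shows at most one fair sign, in either ensemble. Hence $H_Q=0$ unless some good block $S$ has a node $X_i$ in the support of $\varphi_S^+$ and a node $X_j$ in the support of $\varphi_S^-$. This event has probability at most $\sum_Sm(S)^2\lesssim u^d$. When $t=0$, we conclude that $\mathbb EH_Q^2\lesssim u^d$.

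Now let $t>0$, and suppose the event occurs. Then $S$ is unique and holds no further node. The signs visible in the other blocks have the same distribution in both ensembles, and we condition on them. Let $\xi_k$ be the rescaled positions of the nodes in $Q$. The polynomial

$$\ell_i(\xi)=\prod_{k\ne i,\ X_k\in Q}\frac{(\xi-\xi_k)\cdot(\xi_i-\xi_k)}{|\xi_i-\xi_k|^2}$$

equals 1 at $\xi_i$ and vanishes at the other nodes. The $\ell^1$ norm of the coefficients is submultiplicative, and it is at most $2\sqrt d/|\xi_i-\xi_k|$ for the $k$th factor. Moreover, $|\xi_i-\xi_j|\ge u/4$, and $|X_i-X_k|\ge|X_k-x_S|/4$ whenever $X_k\notin S$.

Since $\chi(\xi_i)=1$, adding $\theta\delta^s\varphi_S^+$ has the same effect on the data as shifting $A$ by the coefficient vector $v_i$ of $u^s\varphi_S^+(X_i)\ell_i$. Define $v_j$ in the same way for $\varphi_S^-$. Then

$$\|v_i\|_1+\|v_j\|_1\lesssim u^{s-1}\prod_{X_k\in Q\setminus S}\frac{8\sqrt d\,r}{|X_k-x_S|}.$$

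In the two ensembles, the data are the same function of $A+\zeta_S(v_i\pm v_j)$. Lemma 4 and the triangle inequality give $H_Q^2\lesssim(\|v_i\|_1+\|v_j\|_1)^4$. We sum over $S,i,j$ and take expectations, using independence and $1+y\le e^y$:

$$\mathbb EH_Q^2\lesssim u^{2d}+u^{4t}\sum_{S\text{ good}}m(S)^2\exp\Big(\int_{Q\setminus S}\frac{(8\sqrt d\,r)^4}{|y-x_S|^4}\,m(dy)\Big)\lesssim u^{d+4t}.$$

The last step uses (7) and $4t<d$.

For all $t\ge0$, the full data therefore satisfy $H^2\lesssim Nu^{d+4t}$. Choose $u\asymp N^{-1/(d+4t)}$ with a small enough constant to give property 3. Then $\delta^{2s}\asymp N^{-\kappa_2}$. By (5), $\operatorname{sd}(J)\lesssim N^{-\kappa_1}=o(\delta^{2s})$, which gives property 2. This proves the main statement.

**Parts (a) and (b).** For (a), take $KN$ independent nodes from $\mu_0$, where $K$ is a large constant. With probability at least $11/12$, rejection sampling produces $N$ weighted nodes from them. A method violating (a) would thus give a roadmap method with $KN$ nodes violating the main statement.

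For (b), the first construction still reveals at most $N$ signs. If $4s/d<\kappa_1$, run the second construction with $t=0$. Unless both bumps of some good block are hit, the germs of $E$ at the nodes have the same joint distribution in both ensembles. So the bound $H^2\lesssim Nu^d$ still holds. ∎

## B. Proof of Theorem 2

Put $\eta=n^{-s/d}$. In this appendix, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\mu)$, so $\Pi^*=p^{-1}\Pi p$. Define

$$V^\sharp(x)=[V]_{x,\rho(x)},\qquad\|V\|_\sharp=\|V^\sharp\|.$$

Because $\omega\ge1/n$, we have $\rho\le c_0\omega$ and $|\nabla\rho|\le\pi c_0$. Thus $\rho$ and $p$ vary by bounded factors on $B(x,4\rho(x))$. For $x\in\Omega$ and $0<\lambda\le4$,

$$\mu\big(B(x,\lambda\rho(x))\big)\asymp\lambda^d/n,\qquad[p^{\pm1}]_{x,2\rho(x)}\lesssim p(x)^{\pm1}.\tag{8}$$

We begin with the error of the pilot landscape.

**LEMMA 5.** *For $x,y\in\Omega$, we have $[h]_{x,2\rho(x)}\lesssim\eta$ and*

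$$|h(x)-h(y)|\lesssim\eta\min\{1,|x-y|/\rho(x)\}^\sigma.$$

PROOF. The function $h$ has bounded $C^s$ norm and vanishes on the net. On the unit ball, $h(x+2\rho(x)\xi)$ is a Taylor polynomial plus a remainder of $C^s$ norm $O(\rho(x)^s)$. The polynomial is therefore $O(\rho(x)^s)$ on an $O(c_1)$-dense set. For small $c_1$, equivalence of norms on polynomials gives the same bound for its coefficients. Both claims follow, since $\rho^s\lesssim\eta$ and $\sigma\le\min\{s,1\}$. ∎

The next lemma shows that $\mu$ absorbs the singularity at $q$. Its first step adapts Stein's argument for power weights [Ste57].

**LEMMA 6.** *Uniformly in $n$, the operators $\Pi$ and $\Pi^*$ are bounded in $\|\cdot\|$ and in $\|\cdot\|_\sharp$. Moreover, $f^\sharp\lesssim1$ and $g^\sharp\lesssim1$.*

PROOF. Let $\Omega_j=\{x\in\Omega:2^{-j}\le\omega(x)<2^{1-j}\}$. We claim that, in unweighted $L^2$,

$$\|1_{\Omega_j}\Pi1_{\Omega_k}\|_{L^2\to L^2}\lesssim2^{-|j-k|d/2}.\tag{9}$$

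By symmetry and boundedness, we may assume that $j-k$ exceeds a large constant and that $\Omega_j$ is nonempty. There is then $r\asymp2^{-k}$ with $\Omega_j\subset B(q,r)$ and $\Omega_k\cap B(q,2r)=\emptyset$. For $V$ supported in $\Omega_k$, (4) gives $|\Pi V|\lesssim2^{kd/2}\|V\|_{L^2}$ on $\Omega_j$. This set has volume $O(2^{-jd})$, so (9) follows.

Since $p\asymp2^{j(d-1)}$ on $\Omega_j$, the same blocks have norm $O(2^{-|j-k|/2})$ in $L^2(\mu)$. Schur's test bounds $\Pi$, and hence $\Pi^*$, on that space.

Cover $\Omega\cap B(x,2\rho(x))$ by boundedly many overlapping balls of radius $\rho(x)/4$. Together with (4), this bounds $(\Pi V)^\sharp(x)^2$ by a constant times the average of $(V^\sharp)^2+|\Pi V|^2$ over $\Omega\cap B(x,3\rho(x))$. Integrating in $x$ gives $\|\Pi V\|_\sharp\lesssim\|V\|_\sharp$. By (8), the same argument applies to $\Pi^*$.

The bound on $f$ was noted in Section 3. For $g$, fix a smooth probability density $w'$ supported inside $\mathcal F$, and put $V_0=\nabla\Delta^{-1}(w'-w)$ on the torus. Then $\nabla z_b=\Pi V_0$. The bounds on the Newtonian kernel give $|\partial^\beta V_0|\lesssim\omega^{1-d-|\beta|}$. By (9),

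$$\|\nabla z_b\|_{L^2(\Omega_j)}\lesssim\sum_k2^{-|j-k|d/2}\,2^{k(d/2-1)}\lesssim2^{j(d/2-1)}.$$

Now (4) with $r=c_0\omega(x)\ge\rho(x)$ gives $(\nabla z_b)^\sharp\lesssim\omega^{1-d}$. Hence $g^\sharp\lesssim1$ by (8). ∎

The last lemma controls the truncated operators.

**LEMMA 7.** *Let $n^{-1/d}\le u\le1$, and fix $0\le\gamma<d$. Then:*

*(i) $\|(\Pi-\Pi_u)V\|\lesssim u^s\|V\|_\sharp$ and $|\langle(\Pi-\Pi_u)V,W\rangle|\lesssim u^{2s}\|V\|_\sharp\|W\|_\sharp$.*

*(ii) $\int|K_u(x,y)|^2\min\{1,|x-y|/\rho(x)\}^\gamma\,\mu(dy)\lesssim nu^{\gamma-d}$ for every $x$.*

*(iii) $\|\Pi_uV\|_\infty\lesssim(\log n)\|V\|_\infty$.*

*Statements (i) and (ii) also hold for the adjoints.*

PROOF. Apply Taylor's theorem on each cell, or the Bramble–Hilbert lemma if $s$ is an integer. The mean of $|V-P_uV|^2$ over $\Omega\cap B(x,\rho(x)/4)$ is then $\lesssim u^{2s}V^\sharp(x)^2$. Thus the orthogonal projection $P^\perp=1-P_u$ satisfies $\|P^\perp V\|\lesssim u^s\|V\|_\sharp$. Statement (i) follows from Lemma 6, the identity $\Pi-\Pi_u=P^\perp\Pi+P_u\Pi P^\perp$, and

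$$\langle(\Pi-\Pi_u)V,W\rangle=\langle P^\perp\Pi V,P^\perp W\rangle+\langle P^\perp V,P^\perp\Pi^*W\rangle-\langle\Pi P^\perp V,P^\perp W\rangle.$$

By equivalence of norms on polynomials, $|P_uV(x)|^2$ is at most a constant times the mean of $|V|^2$ over the cell of $x$. Hence $|\Pi_uV(x)|^2\lesssim nu^{-d}\|V\|^2$. By duality,

$$\int|K_u(x,y)|^2\mu(dy)\lesssim nu^{-d}.$$

Next let $10u\le\lambda\le1$, and suppose that $V$ vanishes on $B(x,\lambda\rho(x))$. Then $P_uV$ vanishes on $B(x,\lambda\rho(x)/2)$. By (4) and (8), $|\Pi P_uV|^2\lesssim n\lambda^{-d}\|V\|^2$ on the cell of $x$. By duality again,

$$\int_{|y-x|\ge\lambda\rho(x)}|K_u(x,y)|^2\mu(dy)\lesssim n\lambda^{-d}.$$

Summing over dyadic $\lambda$ proves (ii). By (8), these arguments also apply to $\Pi^*$.

For (iii), note that $P_u$ is bounded on $L^\infty$. Split $P_uV$ into its restrictions to $B(x,10u\rho(x))$ and to $O(\log n)$ dyadic shells around that ball. A piece of radius $R$ has unweighted $L^2$ norm $O(R^{d/2}\|V\|_\infty)$, and so does its image under $\Pi$. It therefore contributes $O(\|V\|_\infty)$ to $\Pi_uV(x)$. For the ball this follows by averaging over the cell of $x$, and for the shells it follows from (4). ∎

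We now bound each part of the error. In the present notation,

$$I_1=\langle hf,g\rangle,\qquad I_2=\langle F,hg\rangle,\qquad I_3=\langle hF,G\rangle,$$

where $F=\Pi(hf)$ and $G=\Pi^*(hg)$. By Lemmas 5 and 6, the fields $hf,hg,F,G$ have $\sharp$-norm $O(\eta)$, and $hF,hG$ have $\sharp$-norm $O(\eta^2)$. Note also that $4\sigma<d$.

*Deterministic errors.* The last term of (3) equals $\langle hg,(\Pi h)^3\nabla\tau_a\rangle=O(\eta^4)$. By (2), (4), and (8),

$$|\nabla(\tau_a-\tau_b)|\lesssim\eta+\sqrt n\,\|\Pi(h\nabla\tau_a)\|\lesssim\eta\sqrt n.$$

Since $w$ is supported within $1/n$ of $q$, the difference $\tau_a(q)-\tau_b(q)$ is within $O(\eta n^{-1/2})$ of $J(a)-J(b)$.

*Linear term.* The estimate $\hat I_1$ is unbiased and has variance $O(\eta^2/n)$.

*Quadratic term.* Expanding the square in $\Psi$ gives $\mathbb E\hat I_2=\langle\Pi_u(hf),hg\rangle$. By Lemma 7(i), the bias is $O(\eta^2u^{2s})$.

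Since $\Pi_u$ is bounded, the same expansion shows that the conditional mean of $\Psi$ given either argument has norm $O(\eta^2)$. Lemmas 5 and 7(ii) give $\mathbb E\Psi^2\lesssim\eta^4nu^{4\sigma-d}$. Summands of $\hat I_2$ that share no node are independent, so

$$\operatorname{Var}\hat I_2\lesssim\frac{\eta^4}n+\frac{\mathbb E\Psi^2}{n^2}\lesssim\frac{\eta^4u^{4\sigma-d}}n.$$

*Cubic term.* The fields $\hat F$ and $\hat G$ are independent, with means $\bar F=\Pi_{u'}(hf)$ and $\bar G=\Pi_{u'}^*(hg)$. By Lemma 7(i),

$$I_3-\mathbb E\hat I_3=\langle F-\bar F,hG\rangle+\langle hF,G-\bar G\rangle-\langle h(F-\bar F),G-\bar G\rangle=O(\eta^3u^s).$$

Put $\Lambda=(u')^{2\sigma-d}$. This is a positive power of $n$, so $\Lambda\gtrsim\log^2n$. Lemmas 5 and 7(ii) bound the variances of $\hat F(y)$ and $\hat G(y)$ by $O(\eta^2\Lambda)$. Using Lemma 7(iii) for $\bar F$, we obtain

$$\sup_y\mathbb E|\hat F(y)|^2\lesssim\eta^2\Lambda,\qquad\mathbb E\|\hat G\|^2\lesssim\eta^2\Lambda.$$

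The expected variance of $\hat I_3$ given the $X_i$ and $Z_i$ is therefore $O(\eta^6\Lambda^2/n)$.

Its conditional mean is $\langle h\hat F,\hat G\rangle$, which differs from $\mathbb E\hat I_3$ by

$$\langle\hat F-\bar F,h\hat G\rangle+\langle h\bar F,\hat G-\bar G\rangle.\tag{10}$$

For a fixed field $V$, the quantity $\langle\hat F-\bar F,V\rangle$ is a centered average of $n$ independent values of $f\cdot\big(h\Pi_{u'}^*V-\Pi_{u'}^*(hV)\big)$. Its variance is thus $O(\eta^2\|V\|^2/n)$. Taking $V=h\hat G$, the first term of (10) has second moment $O(\eta^6\Lambda/n)$. The second term is bounded in the same way. Altogether,

$$\operatorname{Var}\hat I_3\lesssim\eta^6\Lambda^2/n=\eta^6u^{2\sigma-d}/n.$$

*Total.* The root mean square error is at most a constant times

$$\eta n^{-1/2}+\eta^2\big(u^{2s}+n^{-1/2}u^{2\sigma-d/2}\big)+\eta^3\big(u^s+n^{-1/2}u^{\sigma-d/2}\big)+\eta^4.$$

Our choice of $u$ makes $n^{-1/2}u^{2\sigma-d/2}=u^{2s}$. Also $\eta\le u^s\le u^\sigma$. The total is therefore $O(\eta n^{-1/2}+\eta^2u^{2s})$.

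The first of these terms is $n^{-\kappa_1}$. If $s<d/4$, the second is $n^{-\kappa_2}$. If $s\ge d/4$, it is at most $n^{-\kappa_1}$ by (6). Since $n\asymp N$, the theorem follows. ∎
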